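\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmpl}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A polynomial time solution of Morgan's problem\\ for a fixed number of outputs or of surplus inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal decoupling of a right invertible system with $n$ states, $\ell$ inputs and $m$ outputs by static state feedback is reduced to inequalities between ranks of constant matrices. For rational data this gives a deterministic procedure that lists all attainable decoupling orders, with a feedback for each. Its running time is $n^{O(d)}$ times a fixed polynomial in the length of the data, where $d=\min\{m,\ell-m\}$. Under the exponential time hypothesis the exponent cannot be lowered to $o(d)$. These results do not ask for a stable closed loop. When stability is required, the problem is shown to be NP-hard already for $\ell=m+1$.
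\end{abstract}

\section{Introduction}

Morgan's problem asks for a control law $u=Fx+Gv$ that makes the transfer function of a linear system diagonal and nonsingular. For square systems it is settled by the rank test of Falb and Wolovich \cite{FW}. When the number $\ell$ of inputs exceeds the number $m$ of outputs, the $\ell-m$ surplus inputs may be given up in order to connect integrators inside the plant, and the problem becomes much harder. Systems with two outputs were treated in \cite{DLM85}, and systems with one surplus input, in a nonlinear setting, in \cite{GM}. The decoupling orders are bounded below by the essential orders \cite{CDDLM}. Herrera and Lafay \cite{HL} showed that they may have to exceed them, and that the condition of \cite{DLM88} does not cover the general case.

General solvability conditions were given by Ku\v{c}era \cite{K17}. They ask for three lists of integers. In the account given in \cite{K25}, chains of integrators that are coupled to the observable part are handled by trying connections to the inputs and recomputing the invariants. A treatment by signal flow graphs is proposed in \cite{X}. The main theorem of Vafiadis \cite[Theorem 4.1]{V} states that the problem is solvable exactly when a search through $|\mathscr I|\binom{\ell}{\ell-m}$ configurations succeeds. Here $\mathscr I$ is the set of possible lists of closed loop controllability indices, and each configuration is tested on matrices with symbolic parameters. The size of $\mathscr I$ is not polynomially bounded even for $\ell=m+1$ (Remark \ref{rem:count}). We know of no earlier polynomial bound on the running time for an arbitrary fixed value of $\ell-m$ or of $m$.

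In the present paper that search is replaced by $n^{O(d)}$ rank computations on constant matrices, up to a fixed polynomial factor, where $d=\min\{m,\ell-m\}$. For right invertible systems with rational data, Morgan's problem is thus solved in deterministic polynomial time whenever either $m$ or $\ell-m$ is bounded. Controllability is not assumed. The closest earlier condition is that of \cite{K17}: the list $\eta$ used below has the same meaning as Ku\v{c}era's list of chain lengths, and inequalities of dominance type appear there too. The new points are that two rank functions of the given system account for all chains, coupled or not, and that the list $\eta$ can be found while remembering only $d$ of its entries. Two limits to further improvement are also proved. Under the exponential time hypothesis the exponent must grow linearly with $d$. Unless $\mathrm P=\mathrm{NP}$, the result does not extend to decoupling with stability, even for $d=1$.

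Section \ref{sec:statement} states the problem and introduces the two rank functions. Section \ref{sec:chains} translates decoupling feedback into a basis made of chains and determines when such a basis exists. Section \ref{sec:solution} contains the solvability criterion, the procedure and an example. The lower bound is proved in Section \ref{sec:lower}, and fixed poles and stability are the subject of Section \ref{sec:poles}.

\section{Problem statement and background results}\label{sec:statement}

Let
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times\ell}$ and $C\in\R^{m\times n}$. Put $X(s)=(sI-A)^{-1}B$ and $H=CX$, and let $h_1,\dots,h_m$ be the rows of $H$. Throughout, $H$ has rank $m$, which is necessary for decoupling, and
\[
p=\ell-m,\qquad d=\min\{m,p\}.
\]
A pair $F\in\R^{\ell\times n}$, $G\in\R^{\ell\times m}$ is a \emph{decoupling pair} if
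\[
H_{F,G}=C(sI-A-BF)^{-1}BG=H(I-FX)^{-1}G
\]
is diagonal and nonsingular. The relative degrees $r_1,\dots,r_m\ge1$ of the diagonal entries are the \emph{decoupling orders}, and the vector $r$ is then called \emph{attainable}. The determinant of a square transfer matrix is a polynomial divided by the characteristic polynomial. Hence $\sum r_i\le n$ for attainable $r$.

Write $t=1/s$. The degree of a rational function of $s$ is that of its numerator minus that of its denominator. The proper rational functions form a discrete valuation ring $\cO$ with maximal ideal $t\cO$. The $\cO$-span is denoted by $\langle\cdot\rangle$, and all dimensions are over $\R$. A finite dimensional $\cO$-module is a vector space on which $t$ acts nilpotently. The \emph{height} of an element $x$ is $\dim\langle x\rangle$, the least $k$ with $t^kx=0$. Three standard facts will be used.
\begin{itemize}
\item[(F1)] A finite dimensional module $E$ needs exactly $\dim E/tE=\dim\ker(t|_E)$ generators. Every generating set contains a generating subset of that size, and submodules and quotients need no more generators than $E$.
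\item[(F2)] If the rows of a square rational matrix $Z$ are a basis of a module containing $\cO^{1\times k}$, the quotient of the two modules has dimension $\deg\det Z$.
\item[(F3)] A nonsingular rational matrix can be written as $R_0\diag(s^{\eta_j})Y$, with $R_0$ biproper, $Y$ unimodular polynomial and integers $\eta_1\ge\eta_2\ge\cdots$. This is column reduction \cite[Section 6.3]{Kai}, after clearing denominators.
\end{itemize}

Define
\[
\Omega=\cO^{1\times\ell},\qquad
\cW=\{a+bX: a\in\R^{1\times\ell},\ b\in\R^{1\times n}\},\qquad
\cM=\R[s]^{1\times\ell}+\cW .
\]
Since $sX=B+AX$, the space $\cM$ is an $\R[s]$-module. Clearly $\cM\cap\Omega=\cW$. For a vector $r$ of positive integers let
\[
\Lambda_r=\langle s^{r_1}h_1,\dots,s^{r_m}h_m\rangle,\quad
\Omega_r=\Omega+\Lambda_r,\quad
T_r=\Omega_r/\Omega,\quad
Q_r=\Omega_r/(\Lambda_r+t\Omega).
\]
The space $T_r$ is spanned by the classes of $s^jh_i$, $1\le j\le r_i$. Its dimension $\tau_r$ is therefore at most $\sum r_i$. For $k\ge0$ put $\cG_k=\Omega_r\cap s^k\cM$. Directly from the definitions,
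\begin{equation}\label{G0}
\cG_0=\cW+\operatorname{span}_\R\{s^jh_i:1\le j\le r_i\},\qquad \cG_k=\cG_0\cap s^k\cG_0,
\end{equation}
\begin{equation}\label{Gk}
\cG_{k+1}+t\cG_{k+1}\subset\cG_k,\qquad s^{r_i}h_i\in\cG_{r_i}.
\end{equation}
Write $\langle\cdot\rangle_T$ for the submodule generated in $T_r$. The two rank functions are
\begin{align*}
\nu_r(k)&=\text{the dimension of the image of $\cG_k$ in $Q_r$},\\
\lambda_r(k_1,\dots,k_j)&=\max\{\dim\langle g_1,\dots,g_j\rangle_T: g_1\in\cG_{k_1},\dots,g_j\in\cG_{k_j}\}.
\end{align*}
The function $\nu_r$ is nonincreasing. The value of $\lambda_r$ depends only on the multiset of its arguments and does not decrease when an argument is added.

The \emph{essential orders} \cite{CDDLM} are
\[
e_i=\max\{\deg a_i: a\in\R(s)^{1\times m},\ aH\in\Omega\}.
\]
We have $e_i\ge1$ because $sh_i\in\Omega$. Cramer's rule, applied to a nonsingular $m\times m$ submatrix of $H$, gives $e_i\le n$.

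\begin{lem}\label{lem:ess}
The following are equivalent: $r\ge e$ componentwise; $\Lambda_r$ is a direct summand of $\Omega_r$; $\dim Q_r=p$. When they hold, vectors $g_1,\dots,g_p\in\Omega_r$ complete the $s^{r_i}h_i$ to a basis of $\Omega_r$ if and only if they are independent in $Q_r$. Moreover $T_r$ then needs at least $\#\{i:r_i>e_i\}$ generators.
\end{lem}

\begin{proof}
Let $\Lambda$ be the intersection of $\Omega$ with the rational row space of $H$. Then $r\ge e$ means $\Lambda\subset\Lambda_r$. The module $\Omega_r/\Lambda_r$ is finitely generated of rank $p$, its torsion part is $(\Lambda+\Lambda_r)/\Lambda_r$, and its reduction modulo $t$ is $Q_r$. This gives the equivalences, and Nakayama's lemma gives the statement on bases. Finally, $T_r\cong\Lambda_r/\Lambda$ maps onto $\Lambda_r/\Lambda_e\cong\bigoplus_i\cO/t^{r_i-e_i}\cO$.
\end{proof}

\section{Singular state feedback and chain bases}\label{sec:chains}

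We use the description of feedback by biproper matrices, as in \cite{HH}. Given $(F,G)$ with $G$ of rank $m$, complete $G$ to a nonsingular matrix $\tilde G=[G,G']$ and set
\begin{equation}\label{VW}
\begin{bmatrix}V\\W\end{bmatrix}=\tilde G^{-1}(I-FX),\qquad
U=\begin{bmatrix}V\\W\end{bmatrix}^{-1}\begin{bmatrix}I_m\\0\end{bmatrix},
\end{equation}
where $W$ has $p$ rows. Then $H_{F,G}=HU$, and the first matrix in \eqref{VW} is biproper with rows in $\cW$. Conversely, a biproper matrix with rows in $\cW$ equals $D_0+D_1X$ with $D_0,D_1$ constant and $D_0$ nonsingular. It arises from $\tilde G=D_0^{-1}$, $F=-D_0^{-1}D_1$.

\begin{prop}\label{prop:chains}
The vector $r$ is attainable if and only if there are integers $\eta_1\ge\dots\ge\eta_p\ge0$ and vectors $g_j\in\cG_{\eta_j}$ such that
\begin{itemize}
\item[(a)] the chains $t^kg_j$, $0\le k<\eta_j$, $1\le j\le p$, form an $\R$-basis of $T_r$;
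\item[(b)] $s^{r_1}h_1,\dots,s^{r_m}h_m,g_1,\dots,g_p$ form an $\cO$-basis of $\Omega_r$.
\end{itemize}
In that case $H_{F,G}=\diag(1/\pi_i)$ can be obtained for any real polynomials $\pi_i$ of degrees $r_i$.
\end{prop}

\begin{proof}
Let $(F,G)$ decouple with orders $r$. The map $f\mapsto fU$ sends $\Omega$ onto $\cO^{1\times m}$ with kernel $\cO^{1\times p}W$, and it sends $\Lambda_r$ isomorphically onto $\cO^{1\times m}$. With $\mathcal K=\{f\in\Omega_r:fU=0\}$ we obtain
\[
\Omega_r=\Lambda_r\oplus\mathcal K=\Omega+\mathcal K,\qquad T_r\cong\mathcal K/\cO^{1\times p}W .
\]
The module $\mathcal K$ is free of rank $p$ and lies in the rational row space of $W$. By (F3) it has a basis $g_1,\dots,g_p$ formed by the rows of
\begin{equation}\label{gW}
\diag(s^{\eta_j})\,Y(s)\,W,\qquad Y\text{ unimodular},\quad \eta_1\ge\dots\ge\eta_p .
\end{equation}
Thus (b) holds. The rows of $W$ lie in $\mathcal K$, so $Y^{-1}\diag(s^{-\eta_j})$ is proper, which forces $\eta_j\ge0$. The rows of $YW$ lie in $\cM$, so $g_j\in\cG_{\eta_j}$. By (F2), $\sum\eta_j=\tau_r$. A nontrivial real combination of the vectors in (a) has the form $s\,b(s)YW$ with $b\ne0$ a polynomial row. It is not in $\Omega$, because $s\,bY$ is not proper. This proves (a).

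Conversely, assume (a) and (b). The real span $\mathcal S$ of the chains lies in $\cG_0$ by \eqref{Gk}. Since $\cG_0\cap\Omega=\cW$, condition (a) gives $\cG_0=\cW\oplus\mathcal S$. Let the rows of $V$ and $W$ be the $\cW$-components of the vectors $\pi_ih_i$ and $t^{\eta_j}g_j$, all of which lie in $\cG_0$. If $Z$ has rows $\pi_1h_1,\dots,\pi_mh_m,g_1,\dots,g_p$, then
\begin{equation}\label{construct}
\begin{bmatrix}V\\W\end{bmatrix}=\begin{bmatrix}I_m&P_1(t)\\0&P(t)\end{bmatrix}Z .
\end{equation}
Here $P_1$ and $P$ are polynomial in $t$, and the $j$-th column of $P-\diag(t^{\eta_j})$ contains only powers of $t$ below $\eta_j$. So $\det P$ is a monic polynomial in $t$ with leading term $t^{\tau_r}$. By (b) and (F2), $\deg\det Z=\tau_r$. The left side of \eqref{construct} is proper, so $t^{\tau_r}$ divides $\det P$. Therefore $\det P=t^{\tau_r}$ and the left side is biproper. It defines a pair $(F,G)$ through \eqref{VW}. By \eqref{construct} the first $m$ rows of $ZU$ form $I_m$, that is, $HU=\diag(1/\pi_i)$.
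\end{proof}

Condition (a) says that a determinant with symbolic entries does not vanish identically. The rest of this section replaces it by inequalities for $\lambda_r$. The first lemma allows rank conditions to be met one at a time.

\begin{lem}\label{lem:merge}
Let the matrices $R_0(z),\dots,R_k(z)$ depend affinely on a point $z$ of a real affine space, and let $\operatorname{rank}R_j(z_j)\ge\rho_j$ for each $j$. Then all these inequalities hold at one point $z$, which is an affine combination of $z_0,\dots,z_k$ with integer coefficients.
\end{lem}

\begin{proof}
Let $z(c)$ be the Lagrange interpolation curve with $z(j)=z_j$. Its coefficients are integers when $c$ is an integer. Some minor of order $\rho_j$ of $R_j(z(c))$ is a nonzero polynomial in $c$ of degree at most $k\rho_j$. Hence an integer $c$ with $0\le c\le k\sum\rho_j$ will do.
\end{proof}

\begin{lem}\label{lem:exchange}
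Let $E$ be a finite dimensional module with $t^\mu E=0$, and let $y\in E$ have height $\mu$. Given $x_1,\dots,x_k\in E$ with $k\ge1$, some $x_i$ can be replaced by $y$ without decreasing $\dim\langle x_1,\dots,x_k\rangle$.
\end{lem}

\begin{proof}
Let $\mathcal R\subset\mathcal R'\subset\cO^k$ be the modules of relations among $x_1,\dots,x_k$ in $E$ and in $E/\langle y\rangle$. Let $b$ be the largest integer with $\mathcal R'\subset t^b\cO^k$. Choose $i$ such that the projection of $\mathcal R'$ on the $i$-th coordinate is $t^b\cO$. Since $t^\mu\cO^k\subset\mathcal R$, we have $b\le\mu$ and $t^{\mu-b}\mathcal R'\subset\mathcal R$. The module $\mathcal R'/\mathcal R\cong\langle x_1,\dots,x_k\rangle\cap\langle y\rangle$ is cyclic, so its dimension is at most $\mu-b$. Adjoining $y$ therefore raises the dimension by at least $b$. By the choice of $i$, deleting $x_i$ afterwards lowers it by exactly $b$.
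\end{proof}

The next result is of the same kind as Rosenbrock's control structure theorem \cite{Ros}. The difference is that the generator of a chain of length $k$ is confined to $\cG_k$.

\begin{prop}\label{prop:dominance}
Let $\eta_1\ge\dots\ge\eta_p\ge0$ have sum $\tau_r$. There are $g_j\in\cG_{\eta_j}$ satisfying (a) if and only if
\[
\lambda_r(\eta_1,\dots,\eta_k)\ge\eta_1+\dots+\eta_k,\qquad k=1,\dots,p .
\]
\end{prop}

\begin{proof}
Write $S_k=\langle g_1,\dots,g_k\rangle_T$, $S_0=0$ and $\mu_k=\dim S_k/S_{k-1}$. The first $k$ chains lie in $S_k$, so the condition is necessary. If it holds, Lemma \ref{lem:merge} provides one tuple $g_j\in\cG_{\eta_j}$ with
\begin{equation}\label{dom}
\mu_1+\dots+\mu_k\ge\eta_1+\dots+\eta_k,\qquad k=1,\dots,p .
\end{equation}

\emph{Step 1: the tuple can be chosen so that also $g_k\in\cG_{\mu_k}$ for all $k$.} Suppose that this holds for the indices below $k$. Let $\mu$ be the least integer such that $t^\mu$ annihilates $E=T_r/S_{k-1}$. If $\mu\le\eta_k$, then $\mu_k\le\eta_k$ and nothing needs to be changed.

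Otherwise choose a generator $y=s^{r_i}h_i$ of height $\mu$ in $E$. Since $t^{r_i}y\in\Omega$, we have $\mu\le r_i$, and so $y\in\cG_{r_i}\subset\cG_\mu\subset\cG_{\eta_k}$. Fix $k'\ge k$ and apply Lemma \ref{lem:exchange} to $g_k,\dots,g_{k'}$ in $E$. Let $g_j$ be the vector to be dropped. Put $y$ in position $k$ and, if $j>k$, put the old $g_k$ in position $j$. This is allowed because $\cG_{\eta_k}\subset\cG_{\eta_j}$. Thus the $k'$-th inequality of \eqref{dom} is met by a tuple beginning with $g_1,\dots,g_{k-1},y$. By Lemma \ref{lem:merge}, one tuple with this beginning meets all the inequalities. For that tuple $\mu_k=\mu$, and $\mu_1,\dots,\mu_{k-1}$ are unchanged.

\emph{Step 2: adjustment of the lengths.} The last inequality of \eqref{dom} gives $S_p=T_r$. Hence
\begin{equation}\label{inv}
g_j\in\cG_{\max(\mu_j,\eta_j)}\ \text{ for all }j,\qquad \{t^kg_j:0\le k<\mu_j\}\ \text{ is a basis of }T_r .
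\end{equation}
From now on $(\mu_j)$ denotes any list of nonnegative integers satisfying \eqref{dom} and \eqref{inv}. Its sum is $\tau_r$. If it differs from $\eta$, let $b$ be the first index with $\mu_b<\eta_b$. By \eqref{dom}, $b\ge2$. Put $a=b-1$ and $\rho=\eta_b-\mu_b$, and note that $\mu_a\ge\eta_a\ge\eta_b$. For a real number $c$, make the replacements
\[
\mu_a\to\mu_a-\rho,\qquad \mu_b\to\eta_b,\qquad g_b\to g_b+c\,t^{\mu_a-\eta_b}g_a .
\]
As $g_a\in\cG_{\mu_a}$, the new $g_b$ lies in $\cG_{\eta_b}$ by \eqref{Gk}. So the first part of \eqref{inv} is preserved. In \eqref{dom} only the $a$-th sum changes. It becomes $\sum_{j\le b}\mu_j-\eta_b$, which is at least $\sum_{j\le a}\eta_j$.

The new chain $b$ consists of the vectors $t^kg_b+c\,t^{\mu_a-\eta_b+k}g_a$, $0\le k<\eta_b$. For $k<\mu_b$ the second term is a multiple of a member of the shortened chain $a$, and it can be subtracted. In the other $\rho$ vectors, the coefficients of $c$ are $t^{\mu_a-\rho}g_a,\dots,t^{\mu_a-1}g_a$. These are exactly the vectors removed from chain $a$. Hence the determinant of the new family with respect to the old basis is a polynomial in $c$ with leading term $\pm c^\rho$. For some $c\in\{0,\dots,\rho\}$ the new family is a basis.

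Each replacement lowers the integer $\sum_k\sum_{j\le k}(\mu_j-\eta_j)$, which lies between $0$ and $p\tau_r$. After at most $p\tau_r$ replacements the list $(\mu_j)$ equals $\eta$, and (a) holds.
\end{proof}

\section{The solution of the problem}\label{sec:solution}

\begin{thm}\label{thm:criterion}
For the right invertible system \eqref{sys}, a vector $r$ is attainable if and only if $r\ge e$ and there are integers $\eta_1\ge\dots\ge\eta_p\ge0$ with sum $\tau_r$ such that
\begin{equation}\label{crit}
\nu_r(\eta_k)\ge k,\qquad \lambda_r(\eta_1,\dots,\eta_k)\ge\eta_1+\dots+\eta_k,\qquad k=1,\dots,p .
\end{equation}
If $r$ is attainable, then $T_r$ is generated by $d$ elements and $r_i>e_i$ for at most $d$ indices.
\end{thm}

\begin{proof}
By Lemma \ref{lem:ess}, condition (b) means that $r\ge e$ and that $g_1,\dots,g_p$ are independent in $Q_r$. The spaces $\cG_{\eta_k}$ increase with $k$, so such $g_k\in\cG_{\eta_k}$ exist exactly when $\nu_r(\eta_k)\ge k$ for all $k$. Condition (a) is characterised by Proposition \ref{prop:dominance}. By Lemma \ref{lem:merge}, if (a) and (b) can be met separately then they can be met together. Proposition \ref{prop:chains} now gives the criterion. For attainable $r$, the module $T_r$ is generated by the $m$ vectors $s^{r_i}h_i$ and also by the $p$ vectors $g_j$. The last assertion follows from Lemma \ref{lem:ess}.
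\end{proof}

The values of $\lambda_r$ can be found without symbolic computation. If all the vectors but one are fixed, $\dim\langle g_1,\dots,g_j\rangle_T$ is a constant plus the height of the remaining vector in a quotient of $T_r$. The height of a linear combination is at most the largest height of its terms. So the maximum is attained with every $g_i$ either zero or taken from a fixed subset of $\cG_{k_i}$ that represents a basis of its image in $T_r$. Hence $\lambda_r(k_1,\dots,k_j)$ is the largest of at most $(\tau_r+1)^j$ ranks of constant matrices.

When $p$ is large, the lists $\eta$ are too many to be tried one by one. They are built entry by entry instead. We keep only a triple $(\varepsilon,\theta,J)$, consisting of the last entry, the sum so far and a multiset of at most $d$ entries. Let $\mathscr L_0=\{(\tau_r,0,\emptyset)\}$. Let $\mathscr L_k$ consist of the triples $(\varepsilon,\theta,J)$ such that, for some $(\varepsilon',\theta',J')\in\mathscr L_{k-1}$,
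\begin{equation}\label{rec}
0\le\varepsilon\le\varepsilon',\quad \theta=\theta'+\varepsilon,\quad J\subset J'\uplus\{\varepsilon\},\quad |J|\le d,\quad \nu_r(\varepsilon)\ge k,\quad \lambda_r(J)\ge\theta .
\end{equation}
Here $\uplus$ is the sum of multisets and $\lambda_r(\emptyset)=0$.

\bigskip
\noindent\textbf{Decoupling Procedure}
\par\vspace{-2mm}\noindent\rule{\textwidth}{0.5pt}

\textbf{Input:} a right invertible system $(A,B,C)$

-- Find each $e_i$ as the least $r_i$ giving $\dim Q_r=p$, the other entries of $r$ being $n$

\textbf{for} every $r\ge e$ with $\sum r_i\le n$ and $\#\{i:r_i>e_i\}\le d$ \textbf{do}

\quad -- Compute $\tau_r$, the spaces $\cG_0,\dots,\cG_{\tau_r}$ by \eqref{G0}, and $\nu_r(0),\dots,\nu_r(\tau_r)$

\quad -- Compute $\lambda_r(J)$ for all multisets $J$ of at most $d$ numbers from $\{0,\dots,\tau_r\}$

\quad -- Form $\mathscr L_0,\dots,\mathscr L_p$ by \eqref{rec}

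\quad \textbf{if} $\mathscr L_p$ contains a triple with $\theta=\tau_r$ \textbf{then}

\qquad -- Trace back the list $\eta$

\qquad -- Construct $g_1,\dots,g_p$ as in the proofs of Proposition \ref{prop:dominance} and Theorem \ref{thm:criterion}

\qquad -- Obtain $(F,G)$ from \eqref{construct} and \eqref{VW} with $\pi_i=s^{r_i}$, and \textbf{output} $r,F,G$

\quad \textbf{end if}

\textbf{end for}
\par\vspace{-2mm}\noindent\rule{\textwidth}{0.5pt}

\begin{thm}\label{thm:main}
For a right invertible system, the procedure outputs exactly the attainable vectors $r$, each with a pair such that $H_{F,G}=\diag(s^{-r_i})$. In particular, Morgan's problem is solvable if and only if there is an output. For rational $A,B,C$ of total bit length $L$, the procedure is deterministic, its pairs are rational, and its running time is
\[
n^{O(d)}L^{O(1)},\qquad d=\min\{m,\ell-m\},
\]
with absolute implied constants.
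\end{thm}

\begin{proof}
\emph{Correctness.} Consider a sequence of triples $(\eta_k,\theta_k,J_k)\in\mathscr L_k$ linked by \eqref{rec}, with $\theta_p=\tau_r$. Then $J_k$ is a submultiset of $\{\eta_1,\dots,\eta_k\}$. So $\lambda_r(\eta_1,\dots,\eta_k)\ge\lambda_r(J_k)\ge\theta_k$, and \eqref{crit} holds.

Conversely, let $r$ be attainable. By Theorem \ref{thm:criterion} it is visited by the loop. Take $\eta$ and $g_j$ from Proposition \ref{prop:chains}. By Theorem \ref{thm:criterion} and (F1), each $S_k=\langle g_1,\dots,g_k\rangle_T$ needs at most $d$ generators. Starting from $I_0=\emptyset$, we can therefore choose $I_k\subset I_{k-1}\cup\{k\}$ with $|I_k|\le d$ such that the $g_j$, $j\in I_k$, generate $S_k$. The multiset $J_k=\{\eta_j:j\in I_k\}$ satisfies $\lambda_r(J_k)\ge\dim S_k\ge\eta_1+\dots+\eta_k$. Hence $(\eta_k,\eta_1+\dots+\eta_k,J_k)\in\mathscr L_k$ for all $k$.

\emph{Number of steps.} At most $\binom md n^d\le n^{2d}$ vectors $r$ are visited, and $\tau_r\le n$ for each. There are at most $(n+2)^d$ multisets $J$, and each $\lambda_r(J)$ takes at most $(n+1)^d$ rank computations. Since $\theta\le\lambda_r(J)\le n$, each $\mathscr L_k$ has at most $(n+2)^{d+2}$ triples. A triple has at most $(n+1)2^{d+1}$ successors.

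\emph{Size of the numbers.} An element of $\cG_0$ is stored as a polynomial row of degree at most $2n$ over the denominator $\det(sI-A)$. Its class in $T_r$ is given by the terms of positive degree in its expansion at infinity. Its class in $Q_r$ is its polynomial part, taken modulo the polynomial parts of the $s^jh_i$, $1\le j\le r_i$. Thus the spaces \eqref{G0}, and all the ranks above, come from rational linear systems of size $L^{O(1)}$.

The construction of the $g_j$ starts from vectors attaining the values $\lambda_r(J_k)$, with zeros in the other positions. It uses Lemma \ref{lem:merge} at most $p+2$ times and the replacement of Step 2 at most $pn$ times. The index in Lemma \ref{lem:exchange} and the integers $c$ are found by trial. Each operation forms integer combinations of vectors already computed and of their shifts by powers of $t$, with coefficients of bit length $L^{O(1)}$. Over a common denominator, each operation therefore adds only $L^{O(1)}$ bits. Finally, $V,W,F,G$ are obtained by solving linear equations.
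\end{proof}

\begin{rem}\label{rem:count}
Let $\ell=m+1$ and let all controllability indices equal $m$, so that $n=m(m+1)$. Add to $(m,\dots,m)$ any partition of $m$, padded with zeros. The resulting list of $m$ indices is admissible in the sense of \cite[Theorem 3.2]{V}. So the set $\mathscr I$ searched in \cite{V} is at least as large as the number of partitions of $m$, which grows faster than any power of $n$. For these systems $d=1$, and the procedure above visits at most $mn$ vectors $r$.
\end{rem}

A dynamic state feedback of order $k$ is a static feedback for \eqref{sys} extended by $k$ integrators $\dot\zeta_j=u'_j$ with new inputs $u_j'$. The extension leaves $m$ unchanged, which has the following consequence.

\begin{cor}
For a right invertible system with rational data, a decoupling dynamic state feedback of least order can be computed in time $n^{O(m)}L^{O(1)}$.
\end{cor}

\begin{proof}
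The extension does not change $e$ or $T_e$. Take $k=\tau_e\le mn$, $r=e$, and the list $\eta$ of $k$ ones followed by $p$ zeros. The unit rows of the new inputs lie in $\cG_1$ and are independent in $Q_e$, so $\nu_e(1)\ge k$. The constant rows span $Q_e$, so $\nu_e(0)=p+k$. Also $\cG_1$ maps onto $T_e$. Hence \eqref{crit} holds for this $k$. It remains to run the procedure for $k=0,\dots,\tau_e$.
\end{proof}

In the remainder of the paper every signal is identified with its transfer row from $u$. Thus the inputs are the unit rows and $y_i=h_i$.

\begin{exmpl}
The following system is taken from \cite{HL} and is also treated in \cite{V}:
\[
\dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=x_4,\quad \dot x_4=x_5,\quad \dot x_5=x_6,\quad \dot x_6=u_3,
\]
\[
\dot x_7=x_3+x_8,\quad \dot x_8=x_9,\quad \dot x_9=u_4,\qquad y=(x_1,\ x_2,\ x_1+x_3).
\]
Here $p=1$ and $e=(4,1,4)$. The module $T_e$ has dimension $3$ and is generated by $s^4y_1=s^3u_1$. For $r=e$ the only list is $\eta=(3)$. The vector
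\[
g=s^3(u_1+x_7)=s^4y_1+u_4+x_5
\]
lies in $\cG_3$, generates $T_e$ and is nonzero in $Q_e$. So (a) and (b) hold. The construction gives $W=t^3g=u_1+x_7$. The rows of $V$ are $s^4y_1-g=-u_4-x_5$, $sy_2=u_2$ and $s^4y_3-g=u_3-u_4-x_5$. The resulting law
\[
u_1=-x_7,\qquad u_2=v_2,\qquad u_3=v_3-v_1,\qquad u_4=-x_5-v_1
\]
gives $H_{F,G}=\diag(s^{-4},s^{-1},s^{-4})$.
\end{exmpl}

\section{A lower bound for the running time}\label{sec:lower}

This section and the next use one family of systems. Take integers $p\ge1$, $\delta\ge3$, $\kappa\ge1$, numbers $e_1,\dots,e_q\in\{1,2\}$, and polynomials $\Gamma_i=\sum_{k<\kappa}\Gamma_{ik}s^k$ for $i\le q$. Put $m=q+2$ and $\Gamma_{q+1}=\Gamma_{q+2}=0$. The system has outputs $y_1,\dots,y_m$ and equations
\begin{equation}\label{test}
\begin{gathered}
s^{e_i}y_i=u_i\quad(i\le q),\qquad sy_{q+1}=u_{q+1},\qquad s^{\delta+1}(y_{q+2}-y_{q+1})=u_{q+2},\\
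s^\kappa\xi-\sum_i\Gamma_i(s)y_i=u_0,\qquad s\zeta_j=u'_j\quad(1\le j\le p-1).
\end{gathered}
\end{equation}
Each equation is realised by a chain of integrators. For $\xi=\xi_1$ the chain is $\dot\xi_k=\xi_{k+1}+\sum_i\Gamma_{i,\kappa-k}y_i$, $1\le k\le\kappa$, with $\xi_{\kappa+1}=u_0$. Then $\ell=m+p$, $n=\sum_{i\le q}e_i+\delta+\kappa+p+1$, and $A$ is nilpotent.

Write \eqref{test} as $D(s)(y,\xi,\zeta)^T=u$, so that $\det D=\pm s^n$. The rows $y_i,\xi,\zeta_j$ of $D^{-1}$ lie in $\cM$, and all states and inputs are polynomial combinations of them. Hence they are an $\R[s]$-basis of $\cM$. In particular the system is right invertible.

\begin{lem}\label{lem:test}
The essential orders of \eqref{test} are $e_1,\dots,e_q,\delta+1,\delta+1$. Let $r\ge e$.
\begin{itemize}
\item[(i)] $T_r\cong T'\oplus\bigoplus_{i\le q}\cO/t^{r_i-e_i}\cO$, where $\dim T'=r_{q+1}+r_{q+2}-\delta-2\ge\delta$. If $r_{q+1}=r_{q+2}=\delta+1$, then $s^{\delta+1}y_{q+1}$ generates $T'$. The classes of $u_0,u'_1,\dots,u'_{p-1}$ are a basis of $Q_r$.
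\item[(ii)] For $\eta\ge2$, the space $\cG_\eta$ consists of the vectors
\[
g=s^\kappa\alpha\,\xi+s^\eta\sum_ib_iy_i=\alpha u_0+\sum_i(\alpha\Gamma_i+s^\eta b_i)y_i
\]
with $\alpha=\sum_{k=0}^{\kappa-\eta}\alpha_kt^k$, $b_i\in\R[s]$ and $\deg(\alpha\Gamma_i+s^\eta b_i)\le r_i$. The class of $g$ in $Q_r$ is that of $\alpha_0u_0$. For given $\alpha$, suitable $b_i$ exist if and only if, for every $i$,
\begin{equation}\label{window}
\text{the coefficient of $s^k$ in $\alpha\Gamma_i$ vanishes for } r_i<k<\eta .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
The outputs span the same rational space as the unit rows $u_1,\dots,u_m$. The proper vectors in that space form $\langle u_1,\dots,u_m\rangle$, and this gives the essential orders. It follows that $\Omega_r$ has the basis $s^{r_i}y_i$, $u_0$, $u'_j$, and that $T_r\cong\Lambda_r/\langle u_1,\dots,u_m\rangle$. Statement (i) is now read off from \eqref{test}.

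An element of $s^\eta\cM$ is $s^\eta(a\xi+\sum b_iy_i+\sum c_j\zeta_j)$ with polynomial coefficients. Its coordinates in the above basis of $\Omega_r$ are $\alpha=s^{\eta-\kappa}a$ along $u_0$, $s^{\eta-1}c_j$ along $u'_j$, and $s^{-r_i}(\alpha\Gamma_i+s^\eta b_i)$ along $s^{r_i}y_i$. It lies in $\Omega_r$ exactly when these are proper, which forces $c_j=0$. Finally, $s^\eta b_i$ can cancel precisely the powers $s^k$ with $k\ge\eta$.
\end{proof}

The exponential time hypothesis (ETH), combined with the sparsification lemma of \cite{IPZ}, provides a constant $\beta>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $w$ clauses in time $O(2^{\beta w})$. The splitting of a formula into groups, used below, is a standard device of parameterized complexity; see \cite{CHKX}.

\begin{thm}\label{thm:lower}
Assume ETH. There are constants $c>0$ and $p_0$ such that, for each fixed $p\ge p_0$, no deterministic algorithm decides Morgan's problem in time $O(n^{cp})$ for all right invertible systems with $\ell-m=p\le m$ and entries in $\{0,\pm1\}$. Consequently the bound of Theorem \ref{thm:main} cannot be replaced by $f(d)L^{o(d)}$ for any function $f$.
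\end{thm}

\begin{proof}
Let $p\ge2$, and let $\phi_i(z)=\gamma_{i0}+\sum_{j=1}^N\gamma_{ij}z_j$, $i=1,\dots,q$, be affine forms, with $q\ge p$. In \eqref{test} choose
\[
e_1=\dots=e_q=1,\qquad \delta=p+2,\qquad \kappa=\delta(N+1),\qquad \Gamma_i=\sum_{j=0}^N\gamma_{ij}s^{\delta j+2}.
\]
We claim that the system can be decoupled if and only if there is $z\in\R^N$ at which at most $p-1$ of the forms are nonzero.

Let $r$ and $\eta$ satisfy the conditions of Theorem \ref{thm:criterion}. By Lemma \ref{lem:test}(ii), $\nu_r(2)\le1$, so $\eta_2\le1$. Hence $\eta_1\ge\tau_r-(p-1)\ge3$. Since $\nu_r(\eta_1)\ge1$, some $\alpha$ with $\alpha_0=1$ satisfies \eqref{window} for $\eta_1$. Put $z_j=\alpha_{\delta j}$, absent coefficients being zero. The coefficient of $s^2$ in $\alpha\Gamma_i$ is $\phi_i(z)$. So $\phi_i(z)=0$ whenever $r_i=1$. As $T_r$ is generated by $p$ elements and $T'\ne0$, at most $p-1$ indices $i\le q$ have $r_i>1$.

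Conversely, given $z$, choose a set $I\subset\{1,\dots,q\}$ of exactly $p-1$ indices that contains every $i$ with $\phi_i(z)\ne0$. Put $r_i=2$ for $i\in I$ and $r_i=e_i$ otherwise. Then $\tau_r=\delta+p-1$. Take $\eta=(\delta,1,\dots,1)$ and $\alpha=1+\sum z_jt^{\delta j}$. Every exponent occurring in $\alpha\Gamma_i$ is congruent to $2$ modulo $\delta$. So \eqref{window} for $\eta_1=\delta$ asks only that $\phi_i(z)=0$ for $i\notin I$. This gives $\nu_r(\delta)\ge1$, and then $\nu_r(1)=p$ because $u'_j\in\cG_1$. The vectors $s^{\delta+1}y_{q+1}\in\cG_\delta$ and $s^2y_i\in\cG_1$, $i\in I$, give the inequalities for $\lambda_r$ in \eqref{crit}. The claim is proved.

Now take a 3-CNF formula with $w$ clauses. Split the clauses into $p-1$ groups of size at most $\lceil w/(p-1)\rceil$. Introduce an unknown $z_j$ for each group and each assignment of its variables that satisfies its clauses. Impose two kinds of equations. The unknowns of each group sum to $1$. For each Boolean variable and any two groups containing it, the unknowns that set the variable true have the same sum in both groups. A real solution with at most $p-1$ nonzero unknowns has exactly one in each group, equal to $1$. Such a solution exists exactly when the formula is satisfiable.

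Let the forms $\phi_i$ be the coordinates $z_1,\dots,z_N$, together with $p$ copies of the difference of the two sides of each equation. If at most $p-1$ forms are nonzero, then all the equations hold. By the claim, the system can be decoupled if and only if the formula is satisfiable.

The entries of the system are $0,\pm1$, and $n=O(2^{3w/(p-1)})$ for fixed $p$. The system is built in time $2^{O(w/p)}$, which is $O(2^{\beta w})$ when $p$ is large. For $c=\beta/4$ and $p\ge4$ we also have $n^{cp}=O(2^{\beta w})$. An algorithm as in the statement would therefore contradict ETH. The last assertion follows because these systems have $d=p$ and $L=O(n^2)$.
\end{proof}

\section{Fixed poles}\label{sec:poles}

By Proposition \ref{prop:chains}, $\sum r_i$ closed loop poles can be chosen freely. Decoupling with stability, studied in \cite{RZE,K25}, also requires control of the others. With a single surplus input these can already be confined to an arbitrary affine family of polynomials.

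\begin{thm}\label{thm:poles}
Let $N\ge1$, and let $\mathscr A$ be the set of real polynomials $s^N+z_1s^{N-1}+\dots+z_N$ whose coefficients satisfy given equations $\gamma_{i0}+\sum_j\gamma_{ij}z_j=0$, $i=1,\dots,q-2$. Consider \eqref{test} with $p=1$, $\delta=3$, $\kappa=N+3$ and
\[
e_i=1,\quad \Gamma_i=\sum_{j=0}^N\gamma_{ij}s^{j+2}\quad(i\le q-2),\qquad e_{q-1}=e_q=2,\quad \Gamma_{q-1}=\Gamma_q=s^3 .
\]
As $(F,G)$ ranges over the decoupling pairs, $\det(sI-A-BF)$ ranges exactly over the products $a\,\pi_1\cdots\pi_m$ with $a\in\mathscr A$ and $\pi_i$ real and monic of degree $e_i$.
\end{thm}

\begin{proof}
Let $(F,G)$ decouple with orders $r$. Since $d=1$, the module $T_r$ is cyclic. Lemma \ref{lem:test}(i) gives $r_i=e_i$ for $i\le q$, and $\eta_1=\tau_r\ge3$. In \eqref{gW} the factor $Y$ is a nonzero constant. So $g=s^{\tau_r}W$ lies in $\cG_{\tau_r}$ and is nonzero in $Q_r$. After rescaling $G'$, it has the form in Lemma \ref{lem:test}(ii) with $\alpha_0=1$.

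The coefficient of $s^3$ in $\alpha\Gamma_q$ is $1$ and $r_q=2$, so \eqref{window} excludes $\tau_r>3$. Hence $\tau_r=3$ and $r=e$. For $i\le q-2$, condition \eqref{window} now says that $a=s^N\alpha$ satisfies the $i$-th equation of $\mathscr A$. For $i=q-1,q$, the inequality $\deg(s^3\alpha+s^3b_i)\le2$ gives $b_i=-1$. Thus
\[
W=a\xi+\sum_ib_iy_i,\qquad a\in\mathscr A,\qquad b_{q-1}=b_q=-1 .
\]

Write $H_{F,G}=\diag(1/\pi_i)$, where $\pi_i$ is a rational function of degree $e_i$. The $i$-th row $V_i$ of $V$ satisfies $(V_i-\pi_iy_i)U=0$. So $V_i=\pi_iy_i+c_iW$ for some rational $c_i$. Since $V_i\in\cM$, its coordinates in the basis $y_1,\dots,y_m,\xi$ are polynomials. For $j\in\{q-1,q\}$ with $j\ne i$, the coordinate along $y_j$ is $-c_i$. Hence $c_i$ is a polynomial, and then so is $\pi_i$. The coordinate matrix of the rows of $V$ and $W$ has determinant $\pm a\prod\pi_i$. Taking determinants in \eqref{VW} gives
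\[
\frac{\det(sI-A-BF)}{s^n\det\tilde G}=\pm\frac{a\prod\pi_i}{\det D},\qquad \det D=\pm s^n .
\]
So the characteristic polynomial has the stated form.

Conversely, let $a\in\mathscr A$ and $\pi_i$ be given. Take $r=e$ and $\alpha=t^Na$. Then \eqref{window} holds with $\eta=3$. Choose $g\in\cG_3$ with this $\alpha$ and with $b_{q+1}=s$, $b_{q+2}=0$. It is nonzero in $Q_e$, and it is congruent modulo $\Omega$ to the generator $s^4y_{q+1}$ of $T_e$. Proposition \ref{prop:chains} gives a pair with $H_{F,G}=\diag(1/\pi_i)$. In \eqref{construct} we have $P=t^3$, so $W=t^3g$. By the first part of the proof, the characteristic polynomial is $a\prod\pi_i$.
\end{proof}

L\"ofberg \cite[Theorem 1.1]{Lof} proved that it is NP-hard to decide, for integer matrices $\hat A$, $\hat b$, $\hat C$ with $\hat b$ a single column, whether $\hat A+\hat bK\hat C$ is Hurwitz for some real row $K$.

\begin{cor}
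For rational systems with $\ell=m+1$, it is NP-hard to decide whether some decoupling pair makes $A+BF$ Hurwitz. This remains so for systems that are known to admit a decoupling pair.
\end{cor}

\begin{proof}
As $K$ varies, the polynomials
\[
\det(sI-\hat A-\hat bK\hat C)=\det(sI-\hat A)-K\hat C\operatorname{adj}(sI-\hat A)\,\hat b
\]
form a nonempty affine family $\mathscr A$. Its equations, and hence the system of Theorem \ref{thm:poles}, are computed in polynomial time. That system has a decoupling pair. It has a stable one exactly when $\mathscr A$ contains a Hurwitz polynomial.
\end{proof}

\section{Conclusions}

The attainable decoupling orders of a right invertible system are characterised by the rank inequalities \eqref{crit}. For rational data, these can be tested and the feedback constructed in deterministic time $n^{O(d)}L^{O(1)}$, where $d=\min\{m,\ell-m\}$. Under ETH the linear growth of the exponent is unavoidable. The systems that show this have many outputs, so they leave open whether a bound $f(m)L^{O(1)}$ is possible. With one surplus input, decoupling takes polynomial time, while decoupling with stability is at least as hard as single input static output feedback stabilisation.

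\begin{thebibliography}{99}
\bibitem{CHKX} J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. System Sci.}, 72:1346--1367, 2006.
\bibitem{CDDLM} C. Commault, J. Descusse, J. M. Dion, J. F. Lafay and M. Malabre. New decoupling invariants: the essential orders. \emph{Int. J. Control}, 44:689--700, 1986.
\bibitem{DLM85} J. Descusse, J. F. Lafay and M. Malabre. Solution of the static-state feedback decoupling problem for linear systems with two outputs. \emph{IEEE Trans. Automat. Control}, 30:914--918, 1985.
\bibitem{DLM88} J. Descusse, J. F. Lafay and M. Malabre. Solution to Morgan's problem. \emph{IEEE Trans. Automat. Control}, 33:732--739, 1988.
\bibitem{FW} P. L. Falb and W. A. Wolovich. Decoupling in the design and synthesis of multivariable control systems. \emph{IEEE Trans. Automat. Control}, 12:651--659, 1967.
\bibitem{GM} A. Glumineau and C. H. Moog. Nonlinear Morgan's problem: case of $(p+1)$ inputs and $p$ outputs. \emph{IEEE Trans. Automat. Control}, 37:1067--1072, 1992.
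\bibitem{HH} M. L. J. Hautus and M. Heymann. Linear feedback -- an algebraic approach. \emph{SIAM J. Control Optim.}, 16:83--105, 1978.
\bibitem{HL} A. N. Herrera and J. F. Lafay. New results about Morgan's problem. \emph{IEEE Trans. Automat. Control}, 38:1834--1838, 1993.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.
\bibitem{Kai} T. Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{K17} V. Ku\v{c}era. Diagonal decoupling of linear systems by static-state feedback. \emph{IEEE Trans. Automat. Control}, 62:6250--6265, 2017.
\bibitem{K25} V. Ku\v{c}era. Decoupling periodic systems: an algebraic approach. \emph{IEEE Trans. Automat. Control}, 2025. arXiv:2505.23616.
\bibitem{Lof} J. L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
\bibitem{Ros} H. H. Rosenbrock. \emph{State-Space and Multivariable Theory}. Nelson, 1970.
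\bibitem{RZE} J. Ruiz, P. Zagalak and V. Eldem. On the Morgan problem with stability. \emph{Kybernetika}, 32:425--441, 1996.
\bibitem{V} D. Vafiadis. A matrix pencil approach to the Morgan's problem. arXiv:2401.07157, 2024.
\bibitem{X} Q. Xiao. Solution to Morgan problem. arXiv:2201.02908, 2022.
\end{thebibliography}

\end{document}
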